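\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hyp}{\operatorname{Hyp}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}

\title{Upper tails for the sum in sampling without replacement under an absolute deviation constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a population $P$ of $n$ real numbers that add up to zero and whose absolute values add up to $2\alpha$, and let $X_P$ be the total of $k<n$ of them, drawn without replacement. Ai, Ku\v{z}elka and Pelekis bounded $\Prb(X_P\ge t)$ in terms of $n$, $k$ and $t/\alpha$. For $0<t\le\alpha$, we determine the largest possible value of this probability whenever $n\ge 25k\lfloor\alpha/t\rfloor$. It is attained by a population with at most three distinct values, and the proof uses the recent solution of the Manickam--Mikl\'os--Singhi conjecture. Without the condition on $n$, we show that
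$\Prb(X_P\ge t)\le\max\big\{1-\frac{(n-1)t}{n\alpha},\frac{k(n-k)}{n(n-1)}\big\}$.
It follows that the best bound valid for all sample sizes is $\max\{1-t/\alpha,\,1/4\}$, up to an additive error of $1/n$.
\end{abstract}

\noindent
\emph{Keywords}: sampling without replacement; tail bounds; absolute deviation; extremal populations; non-negative $k$-sums; matchings in hypergraphs

\noindent
\emph{MSC (2020)}: 60E15; 62D05; 05D05

\section{Introduction}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, and $\binom{S}{k}$ for the family of $k$-element subsets of $S$. A \emph{random $k$-subset} of $S$ is always uniform on $\binom{S}{k}$. The size of the intersection of a random $k$-subset of $[n]$ with $[i]$ has the hypergeometric distribution $\Hyp(n,i,k)$. For a population $P=(x_1,\ldots,x_n)\in\mathbb{R}^n$ and $F\subseteq[n]$, put
\[
x(F)=\sum_{i\in F}x_i\,,\qquad x^+(F)=\sum_{i\in F}\max\{x_i,0\}\,,\qquad x^-(F)=\sum_{i\in F}\max\{-x_i,0\}\,.
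\]
Throughout, $n\ge2$ and $k\in[n-1]$. We set $X_P=x(\mathbb{I})$, where $\mathbb{I}$ is a random $k$-subset of $[n]$, and
\[
\rho=\frac{k(n-k)}{n(n-1)}\,.
\]
For $\alpha>0$, let $B^{(n)}_\alpha$ be the set of populations with $\sum_i x_i=0$ and $\sum_i|x_i|=2\alpha$. Equivalently, $x^+([n])=x^-([n])=\alpha$.

Two standard facts will be used freely. The sum of a random $\ell$-subset of $N$ numbers with variance $s^2$ has variance $\ell s^2\frac{N-\ell}{N-1}$. Cantelli's inequality states that $\Prb(Y-\Exp Y\ge\Delta)\le\frac{\Var Y}{\Var Y+\Delta^2}$ for $\Delta>0$.

\subsection{Related work and main results}

Suppose that all we know about a population is that it lies in $B^{(n)}_\alpha$. How large can $\Prb(X_P\ge t)$ be? The answer depends on $t$ and $\alpha$ only through $\theta=t/\alpha$, and $X_P\le\alpha$. The question is therefore to find
\[
U(n,k,\theta)=\max\left\{\Prb(X_P\ge\theta)\,:\,P\in B^{(n)}_1\right\},\quad\text{for }\theta\in(0,1]\,.
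\]

The classical inequalities for sampling without replacement~\cite{Hoeffding,Serfling,BM} involve the range or the variance of the population. The problem with the absolute deviation was taken up by Ai, Ku\v{z}elka and Pelekis, who used majorization to prove the following.

\begin{theorem}[Ai, Ku\v{z}elka and Pelekis~\cite{AKP}]\label{thm:AKP}
For every $\theta\in(0,1)$,
\[
U(n,k,\theta)\le 1-\min\left\{1,\frac{\theta}{1-\theta}\right\}\cdot(1-2\rho)\,.
\]
\end{theorem}

We know of no later work on $U$ itself, but two results in extremal set theory bear on it. The first is the Manickam--Mikl\'os--Singhi (MMS) conjecture~\cite{MM}. It was proved for $n\ge10^{46}k$ by Pokrovskiy~\cite{Pokrovskiy}, and in full in three recent preprints. A further preprint~\cite{Liu} extends it to $3n>10k$.

\begin{theorem}[Fan and Chen~\cite{FC}; Iarovikova, Kupavskii and Tian~\cite{IKT}; Wen and Lv~\cite{WL}]\label{thm:MMS}
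Let $n\ge4k$ and $P\in\mathbb{R}^n$. Then $\Prb(X_P\ge\Exp X_P)\ge\frac kn$ and, by symmetry, $\Prb(X_P\le\Exp X_P)\ge\frac kn$.
\end{theorem}

Together with the population $(\frac1{n-1},\ldots,\frac1{n-1},-1)$, this gives $U(n,k,\theta)=1-\frac kn$ when $n\ge4k$ and $\theta\le\frac{k}{n-1}$.

The second result concerns the Erd\H{o}s matching conjecture, whose connection with sums of non-negative weights is explained in~\cite{AFHRRS}; see~\cite{CSW} for recent progress. If $m=\lfloor1/\theta\rfloor$, then no $m+1$ samples with sum at least $\theta$ are pairwise disjoint. Frankl's theorem~\cite{Frankl13} on such families gives
\begin{equation}\label{eq:EMC}
U(n,k,\theta)\le\Prb(H\ge1)\,,\quad\text{where } H\sim\Hyp(n,m,k)\,,\quad\text{for } n\ge(2m+1)k-m\,.
\end{equation}

The bound~\eqref{eq:EMC} takes no account of the negative entries of $P$. Our first result determines exactly how much they reduce it, in a range of the same order.

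\begin{theorem}\label{thm:exact}
Let $\theta\in(0,1]$ and $m=\lfloor1/\theta\rfloor$, and assume that $n\ge25mk$. Put
\[
\theta_j=\frac{n-jk}{m(n-j)}\,,\quad\text{for } j=0,1,\ldots,m\,,
\]
and let $r$ be the largest such $j$ for which $\theta\le\theta_j$. Then
\[
U(n,k,\theta)=\Prb(H\ge1)-\frac kn\cdot\Prb(1\le H'\le m-r)\,,
\]
where $H\sim\Hyp(n,m,k)$ and $H'\sim\Hyp(n-1,m,k-1)$. The maximum is attained by
\begin{equation}\label{eq:Pstar}
P^*=\Big(\underbrace{\tfrac1m,\ldots,\tfrac1m}_{m}\,,\ \underbrace{-\delta,\ldots,-\delta}_{n-m-1}\,,\ (n-m-1)\delta-1\Big)\,,\quad\text{where }\delta=\frac{r}{m(n-r)}\,.
\end{equation}
\end{theorem}

The hypothesis holds for every $\theta\ge25k/n$, and a condition of order $mk$ is necessary (see Section~\ref{sec:remarks}). When $r=m$, the negative mass of $P^*$ is spread evenly and the upper bound is~\eqref{eq:EMC}. When $r=0$, the negative mass sits on a single entry. In between, it is divided between one exceptional entry and an even background.

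For $\theta>1/2$ the formula is particularly simple, and a weaker hypothesis suffices.

\begin{theorem}\label{thm:half}
If $n\ge4k$, then
\[
U(n,k,\theta)=\begin{cases}k/n\,,&\text{when }\frac12<\theta\le\frac{n-k}{n-1}\,,\\[2pt] \rho\,,&\text{when }\frac{n-k}{n-1}<\theta\le1\,.\end{cases}
\]
\end{theorem}

Our last theorem places no restriction on the parameters, and its proof does not use Theorem~\ref{thm:MMS}.

\begin{theorem}\label{thm:uniform}
For all $n\ge2$, $k\in[n-1]$ and $\theta\in(0,1]$,
\[
U(n,k,\theta)\le\max\left\{1-\frac{n-1}{n}\,\theta\ ,\ \rho\right\}.
\]
Equality holds when $(n-1)\theta\in\{k,n-k\}$, and whenever the maximum equals $\rho$.
\end{theorem}

\begin{corollary}\label{cor:uniform}
For all $n\ge2$ and $\theta\in(0,1]$,
\[
\Big|\max_{k\in[n-1]}U(n,k,\theta)-\max\left\{1-\theta,\tfrac14\right\}\Big|\le\frac1n\,.
\]
\end{corollary}

For comparison, the maximum over $k$ of the bound in Theorem~\ref{thm:AKP} tends to $\max\{1-\frac{\theta}{2(1-\theta)},\frac12\}$ as $n\to\infty$.

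\subsection{Organization}

Section~\ref{sec:exact} contains the proof of Theorem~\ref{thm:exact}. There we compare an arbitrary population with $P^*$, and show that it loses at least as many samples as it gains. Section~\ref{sec:uniform} contains the proof of Theorem~\ref{thm:uniform}, which also yields Theorem~\ref{thm:half} and Corollary~\ref{cor:uniform}. In Section~\ref{sec:remarks} we compare the exact values with Theorem~\ref{thm:AKP} and discuss the parameters that are not covered.

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

If $k=1$, then $r=m$ and the theorem says that $U=m/n$. This is clear, since at most $m$ entries can reach $\theta$ and $P^*$ has $m$ such entries. So let $k\ge2$, and put
\[
M=[m]\,,\qquad R=\{m+1,\ldots,n-1\}\,,\qquad N=|R|=n-m-1\,,\qquad K=k-1\,.
\]
The hypothesis gives $N-1\ge25mK$, and hence
\begin{equation}\label{eq:small}
\beta:=\frac{mK}{N}\le\frac1{25}\qquad\text{and}\qquad\eta:=\frac{K}{N-K+1}\le\frac1{24m}\,.
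\end{equation}
Note that $\binom{N}{K-h}\le\eta^h\binom NK$ for $0\le h\le K$. Let $\sigma=1-m\theta$, so that $0\le\sigma<\theta$. Since $1-m\theta_j=\frac{jK}{n-j}$, the definition of $r$ gives
\begin{equation}\label{eq:sigma}
\sigma<\frac{jK}{n-j}\,,\quad\text{for } r<j\le m\,.
\end{equation}

Let $\cT$ consist of the sets $F\in\binom{[n]}{k}$ for which either
\[
n\notin F\ \text{ and }\ |F\cap M|\ge1\,,\qquad\text{or}\qquad n\in F\ \text{ and }\ |F\cap M|\ge m-r+1\,.
\]
The value claimed in the theorem is $|\cT|/\binom nk$. The following lemma shows that $P^*$ achieves at least this value.

\begin{lemma}\label{lem:example}
The population $P^*$ lies in $B^{(n)}_1$, and it gives every $F\in\cT$ a sum of at least $\theta_r$.
\end{lemma}

\begin{proof}
The first claim holds because $0\le N\delta<1$. Let $F\in\cT$. If $n\notin F$, then $x(F)\ge\frac1m-K\delta=\theta_r$. If $n\in F$, then the complement of $F$ consists of $u\le r-1$ elements of $M$ and $n-k-u$ elements of $R$. Hence
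\[
x(F)=(n-k-u)\delta-\frac um\ge(n-k-r+1)\delta-\frac{r-1}{m}=\theta_r\,.\qedhere
\]
\end{proof}

For the upper bound, fix $P\in B^{(n)}_1$ with $x_1\ge\cdots\ge x_n$. Call a $k$-set $F$ \emph{good} if $x(F)\ge\theta$, and \emph{bad} otherwise. Let $\cF$ be the family of good sets. We have to show that $|\cF|\le|\cT|$.

Let $g_h$ be the number of good sets $F\notin\cT$ with $|F\cap M|=h$. Let $L$ be the number of bad sets of the form $\{i\}\cup G$ with $i\in M$ and $G\in\binom RK$. All sets of this form belong to $\cT$, so
\begin{equation}\label{eq:balance}
|\cF|\le|\cT|-L+\sum_{h=0}^{m-r}g_h\,.
\end{equation}
We shall bound each $g_h$ by a fraction of $L$. Write $\Lambda=L/\binom NK$.

\begin{lemma}\label{lem:split}
Let $Q\subseteq M$, and let $G$ be a random $|Q|K$-subset of $R$. Then
\[
\Prb\big(x(Q)+x(G)<|Q|\theta\big)\le\Lambda\,.
\]
\end{lemma}

\begin{proof}
Split $G$ uniformly at random into $K$-sets $G_i$, $i\in Q$. Each $G_i$ is a random $K$-subset of $R$. On the event in question some set $\{i\}\cup G_i$ is bad, and the union bound finishes the proof.
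\end{proof}

We start with the good sets that miss $M$. For a family $\cH$ of $k$-sets, let $\partial\cH$ be the family of $(k-1)$-sets contained in a member of $\cH$.

\begin{lemma}[Frankl~\cite{Frankl13}]\label{lem:shadow}
If a family $\cH$ of $k$-sets has no $m+1$ pairwise disjoint members, then $|\cH|\le m|\partial\cH|$.
\end{lemma}

The next proof is the argument by which Frankl obtained~\eqref{eq:EMC}. Our larger ground set turns it into a bound with a small constant.

\begin{lemma}\label{lem:g0}
We have $g_0\le\frac{2}{23}L$.
\end{lemma}

\begin{proof}
Let $R'=R\setminus\{m+1\}$. For $i\in[m+1]$, let $\cF_i$ be the family of all $G\in\binom{R'}{K}$ for which $\{i\}\cup G$ is good. Then $\cF_1\supseteq\cdots\supseteq\cF_{m+1}$. Choose $25m$ pairwise disjoint $K$-subsets of $R'$ uniformly at random, and let $d_i$ be the number of them that lie in $\cF_i$.

If $d_i\ge m+2-i$ for every $i$, we could assign distinct chosen sets to $m+1,m,\ldots,1$ in turn and obtain $m+1$ disjoint good sets. This is impossible, as $(m+1)\theta>1$. So $d_i\le m+1-i\le m$ for some $i\in[m+1]$, and therefore
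\[
\sum_{j=1}^m(25m-d_j)\ge24m(m+1-i)\ge24m\,d_{m+1}\,.
\]
Taking expectations, we get
\[
L\ge\sum_{j=1}^m\left(\binom{N-1}{K}-|\cF_j|\right)\ge24m\,|\cF_{m+1}|\,.
\]

Let $\cH$ be the family of good subsets of $R'$. The ordering of $P$ gives $\partial\cH\subseteq\cF_{m+1}$. By Lemma~\ref{lem:shadow}, the number of good subsets of $R$ is $|\cH|+|\cF_{m+1}|\le(m+1)|\cF_{m+1}|\le L/12$.

Finally, consider a good set $\{n\}\cup G$ with $G\subseteq R$. Replacing $n$ by any of the $N-K$ elements of $R\setminus G$ gives a good subset of $R$, and each such subset arises at most $k$ times. Since $N-K=n-m-k\ge23k$, we conclude that $g_0\le(1+\frac1{23})\frac{L}{12}$.
\end{proof}

Next we consider the sets that meet $M$ at least twice. We look for bad sets in the complement of a good one, a device that goes back to Manickam and Mikl\'os~\cite{MM}.

\begin{lemma}\label{lem:g2}
We have $\sum_{h=2}^{m-r}g_h\le\frac1{20}L$.
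\end{lemma}

\begin{proof}
Fix $h$ with $2\le h\le m-r$. The sets counted by $g_h$ contain $n$, so we may assume that $h\le K$. Put $u=m-h$ and $\lambda=\frac{K}{n-k-u}$. Since $n-k-u=N-K+h$ lies between $24mK$ and $N$, we have $\frac KN\le\lambda\le\frac1{24m}$. As $r<u+1\le m$, we have $\theta>\theta_{u+1}$, and this rearranges to
\begin{equation}\label{eq:lambda}
\frac1m-\lambda\left(\theta+\frac um\right)<\theta\,.
\end{equation}

Fix $S\in\binom Mh$ and let $T=M\setminus S$. Define $Q=M$ if $x(T)\ge u/m$, and $Q=T$ otherwise. Then $|Q|\ge\max\{u,1\}$, and we claim that
\begin{equation}\label{eq:Q}
x(Q)-|Q|\lambda\big(\theta+x(T)\big)<|Q|\theta\,.
\end{equation}
In the first case this follows from~\eqref{eq:lambda} and $x(M)\le1$. In the second case the left side increases with $x(T)$, because $u\lambda<1$, and at $x(T)=u/m$ it is $u$ times the left side of~\eqref{eq:lambda}.

Let $G'$ be a random $(K-h)$-subset of $R$, and let $\gamma_S$ be the probability that $S\cup\{n\}\cup G'$ is good. Given $G'$, let $G$ be a random $|Q|K$-subset of $D=R\setminus G'$, and note that $|D|=n-k-u$. If $S\cup\{n\}\cup G'$ is good, then its complement $T\cup D$ has sum at most $-\theta$. Thus $\Exp(x(G)\mid G')\le-|Q|\lambda(\theta+x(T))$. By~\eqref{eq:Q} and Theorem~\ref{thm:MMS}, applied on $D$, the event $x(Q)+x(G)<|Q|\theta$ then has conditional probability at least $|Q|\lambda$. Unconditionally, $G$ is a random subset of $R$, so Lemma~\ref{lem:split} gives
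\[
\gamma_S\cdot\max\{u,1\}\cdot\frac KN\le\Lambda\,.
\]
We sum over $S$ and use $\binom mh=\frac{u+1}{h}\binom m{h-1}\le\max\{u,1\}\binom{m}{h-1}$ to obtain
\[
g_h\le\binom m{h-1}\frac NK\,\Lambda\binom N{K-h}\le\binom m{h-1}\frac NK\,\eta^hL\le\frac{25}{24}\binom m{h-1}\eta^{h-1}L\,.
\]
By~\eqref{eq:small}, the sum over $h\ge2$ is at most $\frac{25}{24}\big((1+\eta)^m-1\big)L\le\frac{25}{24}(e^{1/24}-1)L\le\frac{L}{20}$.
\end{proof}

For $h=1$ this argument does not give a fraction smaller than one. What is needed is a stability statement for Theorem~\ref{thm:MMS}, of the kind proved in~\cite[Theorem~1.2]{FC}. In our setting an explicit constant can be obtained by the fourth moment method~\cite{Berger}, which also appears in~\cite{FC,WL}.

\begin{lemma}\label{lem:g1}
Assume that $r\le m-2$, or that $r=m-1$ and $g_0>0$. Then $g_1\le\frac{19}{24}L$.
\end{lemma}

\begin{proof}
Let $G'$ be a random $(K-1)$-subset of $R$, and let $\gamma$ be the probability that $\{1,n\}\cup G'$ is good. Since $x_1$ is the largest entry, $g_1\le m\gamma\binom N{K-1}\le\frac{\gamma}{24}\binom NK$. It is therefore enough to prove that
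\begin{equation}\label{eq:goal}
\gamma\le19\Lambda\,.
\end{equation}
If $x_m\le0$, then $\{m\}\cup G$ is bad for every $G\in\binom RK$, and $\Lambda\ge1$. So assume that $x_m>0$, and put $b=-x_n$. The weights $w_j=\max\{-x_j,0\}$, $j\in R$, then lie in $[0,b]$ and have mean $\bar w=(1-b)/N$.

Let $G''$ be a random $(m-1)K$-subset of $R\setminus G'$. Then $G'\cup G''$ is a random $(mK-1)$-subset of $R$. Put
\[
W'=x^-(G'\cup G'')\qquad\text{and}\qquad\Gamma=\Prb(b+W'\le\sigma)\,.
\]
Apply Lemma~\ref{lem:split} to $Q=M\setminus\{1\}$ and $G''$. It shows that, with probability at least $\gamma-\Lambda$, the set $M\cup\{n\}\cup G'\cup G''$ has sum at least $m\theta=1-\sigma$. This sum never exceeds $1-b-W'$, so
\begin{equation}\label{eq:Gamma}
\gamma\le\Lambda+\Gamma\,.
\end{equation}
Hence we may assume that $\Gamma>0$, and in particular that $b\le\sigma$. For the rest of the proof, $G$ is a random $mK$-subset of $R$.

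\medskip
\emph{Case 1: $r\le m-2$.} By~\eqref{eq:sigma} with $j=m-1$,
\begin{equation}\label{eq:margin}
\sigma<\frac{(m-1)K}{N+2}\,.
\end{equation}
Let $W=x^-(G)$ and $V=W-\Exp W$. Since $1-b\ge m\theta>\frac m{m+1}>\frac{m-1}{m}$, inequality~\eqref{eq:margin} gives $\Exp W=mK\bar w>\sigma$. Thus $V>0$ implies $x(M)+x(G)\le1-W<m\theta$, and Lemma~\ref{lem:split} yields $\Lambda\ge\Prb(V>0)$.

Let $c=\max\{b-\bar w,\bar w\}>0$, so that $|w_j-\bar w|\le c$ for all $j\in R$. We claim that
\begin{equation}\label{eq:dev}
b+W'\le\sigma\quad\text{implies}\quad W'-\Exp W'\le-c\,.
\end{equation}
If $b\ge2\bar w$, this follows from $\sigma<mK\bar w=\Exp W'+\bar w$. If $b<2\bar w$, then $\bar w>\frac1{N+2}$, because $N\bar w+b=1$. Now~\eqref{eq:margin} gives $\sigma<(m-1)K\bar w\le\Exp W'$, and~\eqref{eq:dev} follows from $b\ge\bar w=c$.

Let $v$ be $mK$ times the variance of the weights $w_j$. Then $\Var W'\le v$, so~\eqref{eq:dev} and Chebyshev's inequality give $0<\Gamma c^2\le v$. Moreover, $\Exp V^2\ge(1-\beta)v$. By~\cite[Theorem~4]{Hoeffding}, the expectation of a convex function of a sample sum does not decrease when we sample with replacement instead. Therefore
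\[
\Exp V^4\le3v^2+c^2v\le\frac{4v^2}{\Gamma}\,.
\]
The Cauchy--Schwarz inequality gives $\frac14(\Exp|V|)^2\le\Prb(V>0)\,\Exp V^2$, and H\"older's inequality gives $(\Exp V^2)^3\le(\Exp|V|)^2\,\Exp V^4$. Hence
\[
\Lambda\ge\Prb(V>0)\ge\frac{(\Exp V^2)^2}{4\,\Exp V^4}\ge\left(\frac{24}{25}\right)^2\frac{\Gamma}{16}\ge\frac{\Gamma}{18}\,,
\]
and~\eqref{eq:goal} follows from~\eqref{eq:Gamma}.

\medskip
\emph{Case 2: $r=m-1$ and $g_0>0$.} Let $y=x^+(R)$, so that $x(M)=1-y$. Some good set misses $M$, and so $y\ge\theta>\sigma$. By~\eqref{eq:sigma} with $j=m$, we also have $\beta>\sigma$. Put $z=\max\{y,\beta\}$. Since $\Exp x(G)=\beta(y-1+b)$ and $b\le\sigma\le\min\{y,\beta\}$,
\[
\Delta:=m\theta-x(M)-\Exp x(G)=(y+\beta-\sigma)-\beta(y+b)\ge(1-2\beta)z\,,
\]
while
\[
\Var x(G)\le\beta\sum_{j\in R}x_j^2\le\beta(y^2+b)\le(1+\beta)z^2\,.
\]
Lemma~\ref{lem:split} with $Q=M$ and Cantelli's inequality now give
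\[
\Lambda\ge\Prb\big(x(G)-\Exp x(G)<\Delta\big)\ge\frac{(1-2\beta)^2}{1+\beta+(1-2\beta)^2}>\frac25\,,
\]
which implies~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:example}, it remains to show that $|\cF|\le|\cT|$. If $r=m$, this follows from~\eqref{eq:balance} and Lemma~\ref{lem:g0}. If Lemma~\ref{lem:g1} applies, it follows from~\eqref{eq:balance} and Lemmas~\ref{lem:g0}--\ref{lem:g1}, because $\frac2{23}+\frac1{20}+\frac{19}{24}<1$.

We are left with the case $r=m-1$ and $g_0=0$. Here every good set meets $M$, and $\cT$ contains all but $m\binom N{K-1}$ of the $k$-sets that meet $M$. Let $G$ be a random $mK$-subset of $[n]\setminus M$. By~\eqref{eq:sigma} with $j=m$,
\[
x(M)+\Exp x(G)=x(M)\left(1-\frac{mK}{N+1}\right)\le1-\frac{mK}{N+1}<m\theta\,.
\]
Theorem~\ref{thm:MMS} gives $\Prb(x(M)+x(G)<m\theta)\ge\frac{mK}{N+1}$. Splitting $G$ as in Lemma~\ref{lem:split}, we find that at least $\frac{mK}{N+1}\binom{N+1}{K}=m\binom N{K-1}$ bad sets meet $M$ in exactly one element. Hence $|\cF|\le|\cT|$ in this case too.
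\end{proof}

\section{Proofs of Theorems~\ref{thm:half} and~\ref{thm:uniform}}\label{sec:uniform}

Fix $P\in B^{(n)}_1$ with $x_1\ge\cdots\ge x_n$. Since $x(\mathbb{I})=-x([n]\setminus\mathbb{I})$, replacing $(P,k)$ by $(-P,n-k)$ changes neither $\rho$ nor the distribution of the sample sum. We refer to this as \emph{complementation}. Write
\begin{equation}\label{eq:YZ}
X_P=Y+Z-1\,,\quad\text{where } Y=x^+(\mathbb{I})\ \text{ and }\ Z=x^-([n]\setminus\mathbb{I})\,.
\end{equation}
Both $Y$ and $Z$ take values in $[0,1]$. Their means are $p=k/n$ and $1-p$, respectively.

\begin{lemma}\label{lem:low}
If $0<\theta\le k/n$, then $\Prb(X_P\ge\theta)\le1-\frac{n-1}{n}\theta$.
\end{lemma}

\begin{proof}
Let $\phi(z)=\min\{z,\theta\}$, and consider the random variable
\[
f=Y+Z-\theta+\big(\theta-\phi(Z)\big)\left(1-\frac Yp\right).
\]
If $Z\ge\theta$, then $f=Y+Z-\theta\ge0$, and $f\ge1$ when $X_P\ge\theta$. If $Z<\theta$, then $X_P<\theta$ and $f=Y\big(1-\frac{\theta-Z}{p}\big)\ge0$. Hence
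\begin{equation}\label{eq:f}
\Prb(X_P\ge\theta)\le\Exp f=1-\theta+\frac1p\,\Exp\big(Y\phi(Z)\big)-\Exp\phi(Z)\,.
\end{equation}

Take $i$ with $x_i>0$, and let $a_\ell=\Exp\phi(x^-(G))$, where $G$ is a random $\ell$-subset of $[n]\setminus\{i\}$. This number does not depend on the choice of $i$. Conditioning on whether $i\in\mathbb{I}$, we get
\[
\Exp\big(Y\phi(Z)\big)=\sum_{i:\,x_i>0}x_i\,p\,a_{n-k}=p\,a_{n-k}\qquad\text{and}\qquad\Exp\phi(Z)=p\,a_{n-k}+(1-p)\,a_{n-k-1}\,.
\]
So the right side of~\eqref{eq:f} equals $1-\theta+\frac{n-k}{n}(a_{n-k}-a_{n-k-1})$.

The function $\phi$ is concave with $\phi(0)=0$, so $\phi(z)-\phi(z-w)\le\frac wz\phi(z)$ for $0\le w\le z$ and $z>0$. Consequently, every set $G$ satisfies
\[
\sum_{j\in G}\Big(\phi\big(x^-(G)\big)-\phi\big(x^-(G\setminus\{j\})\big)\Big)\le\phi\big(x^-(G)\big)\le\theta\,.
\]
Averaging over $G$ gives $\ell(a_\ell-a_{\ell-1})\le\theta$, and we take $\ell=n-k$.
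\end{proof}

For larger thresholds we use intersecting families. The case $q=2$ of the next result is the Erd\H{o}s--Ko--Rado theorem~\cite{EKR}.

\begin{lemma}[Frankl~\cite{Frankl76}]\label{lem:qwise}
Let $q\ge2$ and $q\ell\le(q-1)N$. If any $q$ members of $\cH\subseteq\binom{[N]}{\ell}$, not necessarily distinct, have a common element, then $|\cH|\le\binom{N-1}{\ell-1}$.
\end{lemma}

\begin{lemma}\label{lem:onesided}
Let $1\le K<N$, and let $W$ be the sum of a random $K$-subset of $N$ non-negative weights with total $1$. Put $\mu=K/N$. Then
\[
\Prb(W\le s)\le\max\{1-\mu\,,\,s/\mu\}\,,\quad\text{for }0\le s<\mu\,.
\]
\end{lemma}

\begin{proof}
Let $j=\lfloor N/K\rfloor$. Suppose first that $s<\frac1{j+1}$. Then no $j+1$ sets of weight at most $s$ cover $[N]$, so any $j+1$ of their complements have a common element. Since $(j+1)(N-K)\le jN$, Lemma~\ref{lem:qwise} gives $\Prb(W\le s)\le1-\mu$.

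Now suppose that $s\ge\frac1{j+1}$, so that $0<1-js\le s<\mu$. Choose $j$ pairwise disjoint $K$-sets uniformly at random. If each has weight at most $s$, then the remaining elements have weight at least $1-js$. Their expected weight is $1-j\mu$. The union bound and Markov's inequality give
\[
j\,\Prb(W>s)\ge1-\frac{1-j\mu}{1-js}=\frac{j(\mu-s)}{1-js}\ge j\left(1-\frac s\mu\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
If $\theta\le1/2$, we may assume by complementation that $k\ge n/2$, and Lemma~\ref{lem:low} applies. So let $\theta>1/2$, and assume instead that $k\le n/2$. Put $s=1-\theta$ and $\mu=\frac{k-1}{n-1}$, and note that
\[
1-\frac{n-1}{n}\theta=\frac{(n-1)s+1}{n}\,.
\]
As before, call a $k$-set good if its sum is at least $\theta$. Any two good sets intersect, so Lemma~\ref{lem:qwise} gives
\begin{equation}\label{eq:EKR}
\Prb(X_P\ge\theta)\le k/n\,.
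\end{equation}
This is enough when $s\ge\mu$. For $s<\mu$ we distinguish three cases.

\medskip
\emph{Case 1: $x_1>s$.} Every good set $F$ contains $1$ and satisfies $x^-(F)\le s$. Let $W=x^-(G)$, where $G$ is a random $(k-1)$-subset of $[n]\setminus\{1\}$. By Lemma~\ref{lem:onesided},
\[
\Prb(X_P\ge\theta)\le\frac kn\,\Prb(W\le s)\le\max\left\{\rho\,,\,\frac{ks}{n\mu}\right\}.
\]
This suffices, because $ks/\mu=(n-1)s+s/\mu\le(n-1)s+1$.

\medskip
\emph{Case 2: $-x_n>s$.} If $n=2k$, complementation reduces this to Case~1. Otherwise $2k\le n-1$. No good set contains $n$, so Lemma~\ref{lem:qwise} shows that there are at most $\binom{n-2}{k-1}=\rho\binom nk$ good sets.

\medskip
\emph{Case 3: $|x_i|\le s$ for all $i$.} Then $\Var X_P=\rho\sum_ix_i^2\le2s\rho$. Since $2\rho\le\frac{n}{2(n-1)}\le\frac{n\theta}{n-1}$, we have $2s\rho+\theta^2\le\frac{n\theta}{n-1}(s+\theta)=\frac{n\theta}{n-1}$. Cantelli's inequality gives
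\[
\Prb(X_P\ge\theta)\le1-\frac{\theta^2}{2s\rho+\theta^2}\le1-\frac{n-1}{n}\theta\,.
\]

It remains to check the cases of equality. The population $(1,0,\ldots,0,-1)$ shows that
\begin{equation}\label{eq:ex1}
U(n,k,\theta)\ge\rho\,,\quad\text{for all }\theta\in(0,1]\,.
\end{equation}
The population $(\frac1{n-1},\ldots,\frac1{n-1},-1)$ and its negative show that
\begin{equation}\label{eq:ex2}
U(n,k,\theta)\ge1-\frac kn\ \text{ for }\theta\le\frac k{n-1}\,,\qquad U(n,k,\theta)\ge\frac kn\ \text{ for }\theta\le\frac{n-k}{n-1}\,.
\end{equation}
At the right endpoints of their ranges, the bounds in~\eqref{eq:ex2} equal $1-\frac{n-1}{n}\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The first value follows from~\eqref{eq:EKR} and~\eqref{eq:ex2}. In the second range we have $s<\mu\le1/4$, and by~\eqref{eq:ex1} it suffices to obtain the bound $\rho$ in each of the three cases above. In Case~1, Theorem~\ref{thm:MMS} applies to $W$, because $n-1\ge4(k-1)$. It gives $\Prb(W\le s)\le\Prb(W<\mu)\le1-\mu$, and $\frac kn(1-\mu)=\rho$. Case~2 already gives $\rho$. In Case~3, Chebyshev's inequality gives $\Prb(X_P\ge\theta)\le2s\rho/\theta^2\le\frac89\rho$.
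\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
The upper bound follows from Theorem~\ref{thm:uniform} and $\rho\le\frac{n}{4(n-1)}\le\frac14+\frac1n$. For the lower bound, \eqref{eq:ex1} with $k=\lfloor n/2\rfloor$ gives at least $\frac14$, and~\eqref{eq:ex2} with $k=\lceil(n-1)\theta\rceil$ gives at least $1-\theta-\frac1n$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

The exact values show where Theorem~\ref{thm:AKP} is accurate. At $\theta=1/2$ it gives $2\rho$, while for $n\ge50k$ the true value is $\big(2-\frac{k-1}{n-2}\big)\rho$. For $n\ge4k$ and $\frac{n-k}{n-1}<\theta<1$, it is too large by a factor of exactly two. For fixed $\theta<1/2$ and $k/n\to0$, it tends to $\frac{1-2\theta}{1-\theta}$, while the true value is asymptotic to $\lfloor1/\theta\rfloor k/n$. For instance, at $n=1000$, $k=10$ and $\theta=1/4$, the bound is about $0.673$ and the true value is about $0.039$.

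Some form of Theorem~\ref{thm:MMS} is needed for Theorem~\ref{thm:exact}. Let $k\ge2$, let $z_2,\ldots,z_n$ add up to zero, and consider
\[
P=\left(1,\,-\tfrac1{n-1}-\varepsilon z_2,\,\ldots,\,-\tfrac1{n-1}-\varepsilon z_n\right)
\]
for a small $\varepsilon>0$. A sample $\{1\}\cup G$ has sum greater than $\frac{n-k}{n-1}$ precisely when $\sum_{i\in G}z_i<0$. Thus the statement that $U(n,k,\theta)=\rho$ for all $\theta>\frac{n-k}{n-1}$ implies the MMS inequality for the pair $(n-1,k-1)$. That inequality fails when $n=3k-1$ and $k\ge4$ (see~\cite{MM,IKT}), so the constant $25$ cannot be replaced by any constant smaller than $3$.

The factor $m$ in the hypothesis is needed as well. Let $m,k\ge2$, $n=mk+1$ and $\theta=1/m$. Then $U\ge1-k/n$ by~\eqref{eq:ex2}, whereas the formula would give $1-k/n-\binom{n-m-1}{k}/\binom nk$, which is smaller.

We have not determined $U$ for all parameters. For $n\ge4k$, the cases left open are those with $\frac k{n-1}<\theta\le\frac12$ and $n<25k\lfloor1/\theta\rfloor$. For $n/4<k<3n/4$ we know the exact value only for some $\theta$. The order of magnitude is easy to find, however. For all $n$, $k$ and $\theta$,
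\[
\frac3{10}\min\left\{1,\frac\rho\theta\right\}\le U(n,k,\theta)\le\min\left\{1,\frac\rho\theta\right\}.
\]
For the upper bound, \eqref{eq:YZ} gives $X_P\le YZ$, and we apply Markov's inequality with $\Exp(YZ)=\rho$. For the lower bound, assume that $k\le n/2$ and put $\ell=\min\{\lfloor1/\theta\rfloor,n-1\}$. Take $\ell$ entries equal to $1/\ell$, one entry equal to $-1$, and zeros elsewhere. Then
\[
\Prb(X_P\ge\theta)\ge\frac{n-k}{n}\left(1-e^{-\ell k/(n-1)}\right)\ge(1-e^{-1})\,\frac{n-k}{n}\min\left\{1,\frac{\ell k}{n-1}\right\}\ge\frac{1-e^{-1}}{2}\min\left\{1,\frac\rho\theta\right\},
\]
where the last step uses $\lfloor1/\theta\rfloor\ge\frac1{2\theta}$.

\end{document}
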